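# The price of an unknown error distribution in specification tests with repeated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much local power a regression specification test must lose when the measurement error distribution is learned from a fixed number of replicates. The regressor is bounded and its density has smoothness $\beta>0$. The errors range over a nonparametric, regular, ordinary smooth class of order $\alpha>3/2$, over which size is controlled uniformly. The regression model has smoothness $s>\alpha$, so the detection rate would be $n^{-1/2}$ if the error distribution were known. For symmetric errors, the optimal rate in the worst case over such models is $n^{-\kappa}$, up to a logarithm on two critical lines, where
$$\kappa=\min\Big\{\frac12,\ \frac{s+\beta+\beta/\alpha}{4\alpha-1+3\beta/\alpha},\ \frac{s+\beta}{4\alpha-1}\Big\}.$$
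The threshold for root-$n$ power is therefore $s=\alpha+(\alpha-\beta)(1-1/(2\alpha))$. Without symmetry, and for $s\ge\alpha+1/2$, the exponent is $\min\{1/2,(s+\beta)/(4\alpha+1)\}$. We also give Gaussian-error examples in which the multiplier bootstrap of Song and Yuan (2025) for unknown errors rejects a true null with limiting probability arbitrarily close to one.

## 1 Introduction

Integrated conditional moment (ICM) tests detect departures of order $n^{-1/2}$ from a parametric regression; see Bierens (1982), Bierens and Ploberger (1997), and Stute (1997). Tests for mismeasured regressors were developed by Hall and Ma (2007) and Otsu and Taylor (2021), among others. In applications the error distribution is seldom known, and it is usually estimated from repeated measurements.

Song and Yuan (2025), hereafter SY, obtain root-$n$ local power for deconvoluted ICM tests. For known ordinary smooth errors of order $\alpha$, they assume that the regression function and the regressor density have $p>\alpha$ derivatives. For unknown errors they add symmetry, and their Assumptions 3.2(iv) and 4.2(i) on the bandwidth are compatible only if $p>5\alpha+3$. With Laplace errors, three derivatives become fourteen. The same bandwidth conditions appear in Song and Yuan (2026). We ask how much of this price is unavoidable.

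The answer depends separately on the smoothness $s$ of the model and the smoothness $\beta$ of the density of a bounded regressor. Suppose the errors are symmetric and $s>\alpha$. If $\beta\ge\alpha$, nothing is lost in rate, so $p>\alpha$ suffices. If $\beta<\alpha$, the worst-case price is $(\alpha-\beta)(1-1/(2\alpha))$ additional derivatives of the model. Below this threshold we find the exact detection exponent, which has an elbow at $1/3$. No fixed number of replicates improves it, although a sample of pure errors restores the rate $n^{-1/2}$. For $s\ge\alpha+1/2$ we also find the exact cost of dropping symmetry.

The threshold arises as follows. Shrink the error characteristic function by a fraction $\eta$ on a window of width $B$ around a frequency $T$, and inflate the regressor's component at $T$ to compensate. The ICM moments move by $\eta T^{-s-\beta}$. Differences of replicates see this change with information $\eta^2BT^{-4\alpha}$. The joint law of the replicates sees the edges of the window with information $\eta^2T^{-2\alpha-2\beta}B^{1-2\alpha}$. The least visible window has width $B=T^{1-\beta/\alpha}$, and our test averages over that width.

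The closest earlier work is Delaigle, Hall and Meister (2008), on density and regression estimation. They show that replicates cost nothing to first order when the density is smooth enough. For rough densities they state a lower bound whose exponent has the denominator $4\alpha-1$, as does our third term. Our middle term, which determines the root-$n$ threshold, appears to be new. Schennach (2004) gives sufficient conditions for root-$n$ estimation from replicates. Li and Vuong (1998), Comte and Kappus (2015), and Kurisu and Otsu (2022) give upper bounds for deconvolution without symmetry. Capitao-Miniconi, Gassiat and Lehéricy (2024) obtain logarithmic minimax rates when the errors are essentially unrestricted. None of these works bounds the power of specification tests.

Section 2 sets up the problem and the test. Section 3 gives matching bounds for symmetric errors, and Section 4 treats asymmetric errors. Section 5 concerns the multiplier bootstrap, and Section 6 concludes. All proofs are in the appendices.

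## 2 The testing framework

### 2.1 The testing problem

Fix $k\ge2$. We observe $n$ independent copies of $(Y,W_1,\dots,W_k)$, where
$$Y=m(X)+U,\qquad \mathbb E[U\mid X]=0,\qquad W_l=X+\epsilon_l .$$
The errors are i.i.d. and independent of $(X,Y)$. The null hypothesis is
$$H_0:\ m(X)=g(X;\theta)\ \text{a.s. for some }\theta\in\Theta.$$
Write $G^{\rm ft}(u)=\int e^{iux}G(x)\,dx$ and $\langle u\rangle=1+|u|$. Let $\phi$ and $\phi_X$ be the characteristic functions of $\epsilon_1$ and $X$. We measure smoothness by the Nikolskii norm
$$\|G\|_{(r)}=\sup_{R\ge0}\ \langle R\rangle^{r}\Big(\int_{|u|\ge R}|G^{\rm ft}(u)|^2du\Big)^{1/2}.$$
It is finite for compactly supported functions of Hölder smoothness $r$. Throughout,
$$\alpha>3/2,\qquad s>\alpha,\qquad \beta>0,\qquad A>1 .$$

**Assumption 2.1.** $\Theta\subset\mathbb R^d$ is a compact box. The functions $g(\cdot;\theta)$ are extended from $[-1,1]$ to have support in $[-2,2]$, and $\theta\mapsto g(\cdot;\theta)$ is $d$ times continuously differentiable in the norm $\|\cdot\|_{(s)}$.

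**Assumption 2.2.**

(i) $|X|\le1$, $X$ has a density with $\|f_X\|_{(\beta)}\le A$, and $\mathbb EY^2\le A$.

(ii) $\mathbb E\epsilon_1=0$, $\mathbb E\epsilon_1^2\le A$, and $A^{-1}\langle t\rangle^{-\alpha}\le|\phi(t)|\le A\langle t\rangle^{-\alpha}$.

(iii) $|\phi'(t)|\le A\langle t\rangle^{-\alpha}$ and $\big|\frac{d}{dt}|\phi(t)|\big|\le A\langle t\rangle^{-\alpha-1}$.

Part (i) allows the uniform density, with $\beta=1/2$, and allows $\phi_X$ to have zeros. Part (ii) is ordinary smoothness, and part (iii) is a regularity condition of the type used by Fan (1991). For large $A$, they cover any centered gamma law of shape $\alpha$. They also cover any centered law for which $1/\phi$ is a polynomial of degree $\alpha$, which is the family in SY's theorems. SY's statistic for unknown errors makes no use of that parametric form, and our class is nonparametric.

Let $\mathcal P$ be the set of laws satisfying Assumption 2.2, and let $\mathcal P_{\rm sym}$ be the subset with symmetric errors. For a compact interval $\Pi$ of positive length, define
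$$S(\xi,\theta)=\mathbb E\big[(Y-g(X;\theta))e^{i\xi X}\big],\qquad {\rm ICM}(P)=\inf_{\theta\in\Theta}\|S(\cdot,\theta)\|_{L^2(\Pi)}.$$
The smallest total error of a test $\Phi$ over a class $\mathcal Q$, at separation $\delta$, is
$$\mathcal R_n(\mathcal Q,\delta)=\inf_\Phi\Big\{\sup_{P\in\mathcal Q:\,H_0}\mathbb E_P\Phi+\sup_{P\in\mathcal Q:\,{\rm ICM}(P)\ge\delta}\mathbb E_P(1-\Phi)\Big\}.$$

### 2.2 An averaging approach

Put $D=W_1-W_2$, $q(v)=\mathbb E\cos(vD)=|\phi(v)|^2$, and $\psi(v,t)=\mathbb Ee^{ivW_1+itW_2}$. For symmetric errors $\phi=\sqrt q$, and
$$\phi_X(u)=\frac{\psi(u+t,-t)}{\phi(u+t)\phi(t)}\qquad\text{for every }t. \tag{2.1}$$
This factorization is classical, and Neumann (2007) uses it for minimum distance estimation. SY take $t=0$. Averaging over $t$ increases the noise from the numerator but reduces the noise from the estimated denominator.

Split the sample into halves. Let $\hat\psi$ be the empirical version of $\psi$ from the first half, and $\hat q$ that of $q$ from the second. For $v\ge0$, put $\bar q_0=\hat q$ and
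$$\bar q_\tau(v)=\frac1\tau\int_0^\tau\hat q(v+r\langle v\rangle)\,dr\quad(0<\tau\le1),\qquad \hat\phi_\tau(v)=\max\big\{\bar q_\tau(v),\tfrac12A^{-2}\langle v\rangle^{-2\alpha}\big\}^{1/2}.$$
Use the frequency blocks $I_1=[0,2)$ and $I_T=[T,2T)$ for $T\in\Lambda=\{2,4,8,\dots\}$. In this construction, replace $\beta$ by $\alpha$ if $\beta>\alpha$. Set
$$\lambda_T=\frac{T^{2\alpha-1/2}}{\sqrt n},\qquad B_T=T^{1-\beta/\alpha},\qquad \tau_T=\min\big\{\lambda_TT^{\beta/(2\alpha)},\ \lambda_T^{2/3},\ 1\big\}.$$
For $u\in I_T$, define $\hat\phi_X(u)$ by the first line that applies:
$$\hat\phi_X(u)=\begin{cases}\displaystyle\frac1{B_T}\int_0^{B_T}\frac{\hat\psi(u+t,-t)}{\hat\phi_{\tau_T}(u+t)\,\hat\phi_{\tau_T}(t)}\,dt&\text{if }\tau_T=\lambda_TT^{\beta/(2\alpha)},\\[2ex] \hat\psi(u,0)/\hat\phi_{\tau_T}(u)&\text{if }\lambda_T\le1,\\[1ex] 0&\text{otherwise.}\end{cases}\tag{2.2}$$
Extend it to $u<0$ by conjugation. Let $\hat{\mathbb E}$ denote the average over the first half, put $\hat\phi(\xi)=\hat\phi_0(|\xi|)$, and define
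$$\hat S(\xi,\theta)=\frac{\hat{\mathbb E}[Ye^{i\xi W_1}]}{\hat\phi(\xi)}-\frac1{2\pi}\int g^{\rm ft}(\xi-u;\theta)\,\hat\phi_X(u)\,du.\tag{2.3}$$
At separation $\delta$, the test rejects when
$$\inf_{\theta\in\Theta}\|\hat S(\cdot,\theta)\|_{L^2(\Pi)}>\delta/2.\tag{2.4}$$
It uses two replicates and the constants $\alpha,\beta,A$. It needs no preliminary estimator of $\theta$.

## 3 Asymptotic theory

### 3.1 Attainable local power

We first record a benchmark. It follows from standard arguments, as in Butucea and Taupin (2008) and Neumann (1997), and is not claimed as new.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds. If $\phi$ is known, or if an independent sample of $n$ errors is also observed, there is a test whose total error over $\mathcal P$ at separation $\delta$ is at most $Cn^{-1/2}/\delta$.*

For replicates, define
$$\kappa=\min\Big\{\frac12,\ \frac{s+\beta+\beta/\alpha}{4\alpha-1+3\beta/\alpha},\ \frac{s+\beta}{4\alpha-1}\Big\},\qquad s^*=\alpha+(\alpha-\beta)\Big(1-\frac1{2\alpha}\Big).$$
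Let $L_n=\log n$ if $s=s^*$ or $s+\beta=(4\alpha-1)/3$, and let $L_n=1$ otherwise.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds. For all $n\ge2$ and $\delta>0$, the test (2.4) gives*
$$\mathcal R_n(\mathcal P_{\rm sym},\delta)\le CL_nn^{-\kappa}/\delta .$$

The middle term of $\kappa$ lies between the last term and $1/3$. It is therefore the active term when $1/3<\kappa<1/2$, and the last term is active when $\kappa<1/3$. Also, $\kappa=1/2$ exactly when $s\ge s^*$.

### 3.2 A matching lower bound

Consider the one-parameter model
$$g(x;\theta)=\theta+\frac14\sum_{\nu\in\Lambda}\nu^{-s}\cos(\nu x),\qquad |x|\le1,\quad\theta\in[1/4,3/4].\tag{3.1}$$
After multiplication by a smooth cutoff it satisfies Assumption 2.1, by Lemma C.4.

**Theorem 3.3.** *Let $A$ be sufficiently large, and consider model (3.1). There are a density $f_X$ and a bounded continuous function $\Delta$, neither depending on $n$, with the following properties. Let $P_\delta$ have regressor density $f_X$, error characteristic function $(1+t^2)^{-\alpha/2}$, and a binary response with*
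$$m(x)=g(x;1/2)+\delta\Delta(x).$$

*(i) For all small $\delta>0$, $P_\delta\in\mathcal P_{\rm sym}$ and ${\rm ICM}(P_\delta)\ge c\delta$.*

*(ii) If $0<\delta_n=o(n^{-\kappa})$, there are null laws $Q_n\in\mathcal P_{\rm sym}$ such that the total variation distance between the observed samples under $P_{\delta_n}$ and $Q_n$ tends to zero.*

*Consequently, $\mathcal R_n(\mathcal P_{\rm sym},\delta_n)\to1$ whenever $0<\delta_n=o(n^{-\kappa})$.*

These alternatives form an ordinary Pitman sequence: the direction, the regressor density and the error law are all fixed. For $\alpha=2$ the errors are exactly Laplace. A test whose size is controlled over $\mathcal P_{\rm sym}$ has no more limiting power against them than its level.

**Corollary 3.1.** *If $s>s^*$, every model satisfying Assumption 2.1 can be tested over $\mathcal P_{\rm sym}$ at rate $n^{-1/2}$ with two replicates. If $\alpha<s<s^*$ and $A$ is large, model (3.1) cannot be tested at that rate with any fixed number of replicates.*

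The lower bound is a worst-case statement. Particular models of smoothness $s$ may be easier to test than (3.1).

## 4 Case of asymmetric measurement errors

Without symmetry, write $\phi=|\phi|e^{i\vartheta}$ with $\vartheta$ continuous and $\vartheta(0)=0$. Put $z(v)=\mathbb E[W_1\cos(vD)]$. Taking real parts in $\mathbb E[W_1e^{ivD}]=q(v)\{\mathbb EX-i\phi'(v)/\phi(v)\}$ gives
$$\vartheta(u)=\int_0^u\frac{z(v)}{q(v)}\,dv-uz(0).$$
This is a form of the identity of Kotlarski (1967); see Evdokimov and White (2012). Let $\hat z$ be the empirical version of $z$ from the second half. For $u\ge0$, define
$$\hat\vartheta(u)=\int_0^u\frac{\hat z(v)}{\hat\phi_0(v)^2}\,dv-u\hat z(0),\qquad\hat\phi(u)=\hat\phi_0(u)e^{i\hat\vartheta(u)}.$$
On $I_T$, take $\hat\phi_X(u)=\hat\psi(u,0)/\hat\phi(u)$ if $T\lambda_T\le1$, and zero otherwise. Extend $\hat\phi$ and $\hat\phi_X$ by conjugation and use them in (2.3) and (2.4). Put
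$$\kappa'=\min\Big\{\frac12,\ \frac{s+\beta}{4\alpha+1}\Big\}.$$
Let $L_n'=\log n$ if $s+\beta=2\alpha+1/2$, and let $L_n'=1$ otherwise.

**Theorem 4.1.** *(i) Under Assumption 2.1, $\mathcal R_n(\mathcal P,\delta)\le CL_n'n^{-\kappa'}/\delta$.*

*(ii) Let $s\ge\alpha+1/2$ and let $A$ be sufficiently large. For model (3.1), $\mathcal R_n(\mathcal P,\delta_n)\to1$ whenever $0<\delta_n=o(n^{-\kappa'})$. This remains true if $|\phi(t)|$ is known to equal $(1+t^2)^{-\alpha/2}$.*

Thus the unknown phase alone forces this rate. The table evaluates the optimal worst-case rates for $\alpha=2$ and $\beta=1/2$, the orders of Laplace errors and a uniform regressor. The root-$n$ thresholds are then $s=25/8$ with symmetry and $s=4$ without it.

| $s$ | Known errors or error sample | Replicates, symmetric errors | Replicates, general errors |
|---|---|---|---|
| $5/2$ | $n^{-1/2}$ | $n^{-13/31}$ | $n^{-1/3}$ |
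| $3$ | $n^{-1/2}$ | $n^{-15/31}$ | $n^{-7/18}$ |
| $7/2$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-4/9}$ |
| $9/2$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

## 5 Multiplier bootstrap

The critical value in (2.4) is conservative, and one might hope to replace it by the bootstrap in SY's Section 5.2. That scheme attaches multipliers to the summands of the projected process while holding $|\hat q|^{1/2}$ fixed. It omits the noise from estimating $\phi$, which can dominate when $\phi_X$ decays more slowly than $\phi$. We show this with Gaussian errors, outside Assumption 2.2, where SY's conditions are easy to verify.

**Theorem 5.1.** *Fix $\sigma>0$, the interval $\Pi$, and a nominal level in $(0,1)$. Let $X,U,\epsilon_1,\epsilon_2$ be independent, with $\phi_X(t)=1/\cosh t$, $U\sim N(0,1)$ and $\epsilon_l\sim N(0,\sigma^2)$. Let $Y=\cos(TX)+U$ and $g(x;\theta)=\theta+\cos(Tx)$, so that $H_0$ holds. Use the bandwidth $b=(\log n)^{-1/4}$, any root-$n$ consistent $\hat\theta_n$, and a kernel whose Fourier transform is smooth, even, supported in $[-1,1]$, and equal to one near zero. Then SY's bootstrap KS and CvM tests for unknown errors both satisfy*
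$$\lim_{T\to\infty}\ \liminf_{n\to\infty}\ \mathbb P(\text{reject }H_0)=1 .$$

SY list circular regression functions among those covered. The example meets their Assumptions 3.1, 3.3, 4.1 and 4.3, with Fourier transforms of trigonometric polynomials read as point masses. Their Theorem 5.2 therefore does not hold as stated. The example does not concern their bootstrap for known errors.

## 6 Conclusion

In our setting, the root-$n$ rate survives an unknown symmetric error distribution for every model when $s>s^*$. When $\alpha<s<s^*$, it can be lost even though a known error distribution would deliver it. The exponents $\kappa$ and, for $s\ge\alpha+1/2$, $\kappa'$ are exact. We have not determined the logarithmic factors on the critical lines, or the exponent for asymmetric errors when $\alpha<s<\alpha+1/2$. Adaptive tests and asymptotically exact critical values also remain to be developed.

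## Appendix A. Definitions

Constants $c,C$ never depend on $n$, $T$, $\eta$, or the particular law in $\mathcal P$.

**Upper bounds.** Put $e_\tau=\bar q_\tau/q-1$ and $R_\tau=|\phi|/\hat\phi_\tau$. For a complex function $G$ with $\|G\|_{(s)}\le1$, the error on a block is
$$\mathcal B_T=\mathbb E\Big|\int_{I_T}G^{\rm ft}(-u)\{\hat\phi_X(u)-\phi_X(u)\}\,du\Big|.$$
Negative frequencies are handled by replacing $G$ with $\bar G$. By the definition of the norms and Cauchy–Schwarz,
$$\int_{I_T}|G^{\rm ft}(-u)|^2du\le T^{-2s},\qquad\int_{I_T}|G^{\rm ft}(-u)\phi_X(u)|\,du\le AT^{-s-\beta}.\tag{A.1}$$
In particular, $\mathcal B_T\le AT^{-s-\beta}$ on blocks where $\hat\phi_X=0$.

**Lower bounds.** Let $f_*$ be the density with characteristic function $\phi_*(t)=(1+t^2)^{-\alpha/2}$. It is the density of the difference of two independent Gamma$(\alpha/2)$ variables, and $f_*(x)\asymp\langle x\rangle^{\alpha/2-1}e^{-|x|}$. Hence
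$$f_*(x)\ge ce^{-3|x|/2},\qquad f_*(x-y)\le Ce^{2|y|}f_*(x).\tag{A.2}$$
Put $\rho(t)=\langle t\rangle^{-2\alpha}$, so that $\rho*\rho\le C\rho$.

Fix a smooth even function $\Psi$ that equals one on $[-3,3]$ and vanishes off $[-4,4]$. Fix a smooth odd function $\Omega$ that vanishes on $[-1/3,1/3]$ and satisfies $\Omega(x+1)=\Omega(x)+1$. Let $T\in\Lambda$ be large, let $\eta>0$ be small, and fix $\gamma\in(0,1]$. We use two constructions.

| Case | $\mathcal N$ | $\omega$ | $B$ | $h_0(t)$ |
|---|---|---|---|---|
| I (symmetric), with $\eta\le T^{\gamma-1}$ | $\Lambda$ | $1$ | $T^\gamma/40$ | $-\Psi((\lvert t\rvert-T)/B)$ |
| II (asymmetric) | $\{T\}$ | $i$ | $T/40$ | $i\,\Omega(t/T)$ |

With $\varphi$ the standard normal density, define the entire functions
$$h_1(z)=\int h_0(v)\varphi(z-v)\,dv,\qquad h(z)=h_1(z)-\{h_1(0)+h_1'(0)z\}e^{-z^2/2},\qquad M=e^{\eta h}.$$
Put $\mu=e^{\eta h_0(T)}$, which is $e^{-\eta}$ in Case I and $e^{i\eta}$ in Case II.

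Fix a smooth even density $f_0$ with compact support in $(-1,1)$, and let $\chi(x)=xf_0(x)$. Let $a_\nu=c_1\nu^{-\beta}$, with $c_1$ chosen so that $\sum_{\nu\in\Lambda}a_\nu=1/4$. Define
$$\Delta(x)=\frac{x}{1+x\sum_{\nu\in\mathcal N}a_\nu\operatorname{Re}(\omega e^{-i\nu x})},\qquad f=f_0+\chi\sum_{\nu\in\mathcal N}a_\nu\operatorname{Re}(\omega e^{-i\nu x}),$$
so that $\Delta f=\chi$. Let $\tilde f$ be $f$ with $\omega$ replaced by $\omega/\mu$ in the term $\nu=T$ only. Both $f$ and $\tilde f$ lie between $f_0/2$ and $3f_0/2$. Let $g_0=g(\cdot;1/2)$ in (3.1), and put
$$\delta=\tfrac18a_TT^{-s}\operatorname{Re}(\omega/\mu-\omega).\tag{A.3}$$
The real part is $e^\eta-1$ in Case I and $\sin\eta$ in Case II, so $\delta\asymp\eta T^{-s-\beta}$.

Both hypotheses have a binary response:

- Under the alternative $P$, $f_X\propto f$, $m=g_0+\delta\Delta$, and $\phi=\phi_*$.
- Under the null $Q$, $f_X\propto\tilde f$, $m=g_0$, and $\phi=\phi_*M$.

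We call a quantity *negligible* if it is $O(T^{-N})$ for every $N$, uniformly over the stated range. In Case I, let $\mathcal W=\{t:\big||t|-T\big|\le5B\}$. Its distance from $0$ and from every $\pm\nu$ with $\nu\in\Lambda\setminus\{T\}$ is at least $T/4$.

## Appendix B. Proofs of theorems

**Proof of Theorem 3.1.** If $\phi$ is known, take $\hat\phi=\phi$. Otherwise let $\check\phi$ be the empirical characteristic function of the error sample. Take $\hat\phi(u)=\check\phi(u)$ when $|\check\phi(u)|\ge\frac12A^{-1}\langle u\rangle^{-\alpha}$, and $\hat\phi(u)=A^{-1}\langle u\rangle^{-\alpha}$ otherwise. In either event $|\phi/\hat\phi-1|\le C\langle u\rangle^\alpha|\check\phi-\phi|$, whose mean square is at most $C\langle u\rangle^{2\alpha}/n$.

Use $\hat\phi_X(u)=\hat\psi(u,0)/\hat\phi(u)$ on blocks with $T\le n$, and zero on the others. Lemma C.2(i) and (A.1) give
$$\sum_T\mathcal B_T\le Cn^{-1/2}\sum_TT^{\alpha-s}+Cn^{-s-\beta}\le Cn^{-1/2}.$$
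Apply Lemma C.3. ∎

**Proof of Theorem 3.2.** Replacing $\beta>\alpha$ by $\alpha$ enlarges the class and changes neither $\kappa$ nor $L_n$, so assume $\beta\le\alpha$. We claim that
$$\mathcal B_T\le C\big(n^{-1/2}T^{\alpha-s}+T^{-s-\beta}\tau_T\big).$$
For the first line of (2.2), this is Lemma C.2(iii). For the second line, $\tau_T=\lambda_T^{2/3}$. Lemma C.2(ii) then gives $\mathbb E|R_{\tau_T}-1|\le C(\tau_T+\lambda_T\tau_T^{-1/2})\le C\tau_T$, and Lemma C.2(i) applies. For the third line, use (A.1).

The terms $n^{-1/2}T^{\alpha-s}$ sum to $O(n^{-1/2})$. The function $T\mapsto T^{-s-\beta}\tau_T$ is continuous and piecewise a power, with breakpoints
$$T_1=n^{1/(4\alpha-1+3\beta/\alpha)},\qquad T_2=n^{1/(4\alpha-1)}.$$
Its successive exponents are $s^*-s$, $(4\alpha-1)/3-s-\beta$, and $-s-\beta$. Its values at $1,T_1,T_2$ are $n^{-1/2}$, $T_1^{-s-\beta-\beta/\alpha}$ and $T_2^{-s-\beta}$, the largest of which is $n^{-\kappa}$. On each piece the dyadic sum is geometric, unless the exponent vanishes, in which case it has $O(\log n)$ equal terms. Thus $\sum_T\mathcal B_T\le CL_nn^{-\kappa}$.

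On bounded sets, $\mathbb E|R_0-1|^2\le C\,\mathbb Ee_0^2\le C/n$. Apply Lemma C.3. ∎

**Proof of Theorem 3.3.** Use Case I, in which $f$ and $\Delta$ do not depend on $T$ or $\eta$. Membership in $\mathcal P_{\rm sym}$ is Lemma C.5. Under $P_\delta$,
$$S(\cdot,\theta)=\big\{\delta\chi^{\rm ft}-(\theta-\tfrac12)f^{\rm ft}\big\}\Big/\!\int f.\tag{B.1}$$
The transforms are entire, and $\chi$ changes sign while $f$ does not. So $\chi^{\rm ft}$ has positive distance in $L^2(\Pi)$ from the real multiples of $f^{\rm ft}$. This proves (i).

For (ii), it suffices to show $n\,d_H^2\to0$, where $d_H$ is the Hellinger distance for one observation. If $\kappa=1/2$, take $Q_n=P_0$. The success probabilities stay away from $0$ and $1$, so $d_H^2\le C\delta_n^2$ even if $X$ is observed.

Suppose $\kappa<1/2$. If the middle term of $\kappa$ is active, then $s<s^*$ and hence $\beta<\alpha$; take $\gamma=1-\beta/\alpha$. Otherwise take $\gamma=1$. Choose $T\in\Lambda$ with $T\asymp n^{1/(4\alpha+2-3\gamma)}$. In both cases $n^{-\kappa}\asymp T^{\gamma-1-s-\beta}$.

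Solve (A.3) for $\eta$ with $\delta=\delta_n$. This gives $\eta=o(T^{\gamma-1})$, as Case I requires. Since $\gamma\ge1-\beta/\alpha$, the first term in Lemma C.7 dominates, and
$$n\,d_H^2\le Cn\eta^2T^{\gamma-4\alpha}=o\big(nT^{3\gamma-2-4\alpha}\big)=o(1).$$
The last assertion follows by applying (i) and (ii) to $\delta_n/c$. Corollary 3.1 follows from this theorem and Theorem 3.2. ∎

**Proof of Theorem 4.1.** (i) Put $\tilde e=(\hat z-z)/q$. Assumption 2.2 gives $|z/q|\le C$. Since $\hat z/\hat\phi_0^2=(z/q+\tilde e)R_0^2$, (C.1) yields
$$\Big|\frac{\hat z}{\hat\phi_0^2}-\frac zq-\tilde e+\frac zq\,e_0\Big|\le C(e_0^2+\tilde e^2).$$
Integrate over $[0,u]$ with $u\le2T$. Use Lemma C.1 for the linear terms, and $\mathbb E(e_0^2+\tilde e^2)\le CT^{4\alpha}/n$ for the remainder. When $T\lambda_T\le1$,
$$\mathbb E|\hat\vartheta(u)-\vartheta(u)|\le C\Big(\frac{T^{2\alpha+1/2}}{\sqrt n}+\frac{T^{4\alpha+1}}n+\frac T{\sqrt n}\Big)\le CT\lambda_T.$$
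Also $|\phi/\hat\phi-1|\le C|e_0|+|\hat\vartheta-\vartheta|$. By Lemma C.2(i) and (A.1),
$$\mathcal B_T\le C\big(n^{-1/2}T^{\alpha-s}+T^{-s-\beta}\min\{1,T\lambda_T\}\big),$$
and these bounds sum to at most $CL_n'n^{-\kappa'}$. The first-order bound $|\hat z/\hat\phi_0^2-z/q|\le C(|e_0|+|\tilde e|)$ gives $\mathbb E|\phi/\hat\phi-1|^2\le C/n$ on $\Pi$. Apply Lemma C.3.

(ii) If $\kappa'=1/2$, compare $P_{\delta_n}$ with $P_0$ as before. Otherwise use Case II with $T\asymp n^{1/(4\alpha+1)}$. Equation (A.3) with $\delta=\delta_n$ gives $\eta\to0$. Since $s\ge\alpha+1/2$, Lemma C.7 gives $n\,d_H^2\le C\eta^2\to0$. Here $f\to f_0$ uniformly, so (B.1) again gives ${\rm ICM}(P)\ge c\delta_n$, and we rescale $\delta_n$ by $c$. Both laws have $|\phi|=\phi_*$ by Lemma C.5. ∎

**Proof of Theorem 5.1.** We first check SY's conditions. Their coefficients satisfy $\sum_l|c_l^{ss}(\xi)|R^l\le\exp\{\sigma^2(|\xi|+R)^2/2\}$, which gives their Assumption 3.3(v). The additional term in Assumption 4.3(ii) is a finite sum of bounded variables. Assumption 4.3(i) holds because $b^{-2}=o(\log n)$. The remaining conditions are immediate.

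In this proof, $\hat q$ uses the full sample, $\hat\phi=|\hat q|^{1/2}$, and $W=W_1$. On $[-1/b,1/b]$ we have $\sup|\hat q-q|=O_p(b^{-1}n^{-1/2})$ and $q\ge e^{-\sigma^2\sqrt{\log n}}$. So $\hat q>0$ there with probability tending to one, and the deconvolution kernel is then a Schwartz function. For $t$ in a fixed compact set and large $n$, integrating $e^{itx}$ against the kernel of observation $j$ gives $A_j(t)=e^{itW_j}/\hat\phi(t)$. Put
$$Z_j(\xi)=(Y_j-\hat\theta_n)A_j(\xi)-\tfrac12A_j(\xi+T)-\tfrac12A_j(\xi-T),\qquad \zeta_j(\xi)=Z_j(\xi)-Z_j(0)\,\frac1n\sum_lA_l(\xi).$$
SY's scaled process is $n^{-1/2}\sum_j\zeta_j$, and its bootstrap version is $n^{-1/2}\sum_jV_j\zeta_j$.

Let $\xi_0=\max_\Pi|\xi|$ and $K_T=Te^{\sigma^2(T+\xi_0)^2/2}$, for $T\ge1$. The multipliers have mean zero and variance one. By the Sobolev inequality on $\Pi$ and the law of large numbers,
$$\mathbb E^*\sup_\Pi\Big|n^{-1/2}\sum_jV_j\zeta_j\Big|^2\le\frac Cn\sum_j\int_\Pi\big(|\zeta_j|^2+|\zeta_j'|^2\big)\le CK_T^2+o_p(1).$$
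So the bootstrap critical values for the sup norm and the $L^2$ norm are at most $CK_T$, with probability tending to one.

The original process does not depend on $\hat\theta_n$. It is a smooth function of the averages of $Ye^{itW}$, $e^{itW}$ and $\cos(tD)$, which obey functional central limit theorems on compact sets. By the delta method it converges to a centered Gaussian process $\mathbb G$. Its influence function is the known-error term, of $L^2$ norm at most $CK_T$, plus
$$\frac14\sum_\pm\phi_X(T\pm\xi)\{\pi(T\pm\xi)-\pi(\xi)\}-\frac12\phi_X(\xi)\phi_X(T)\pi(T),\qquad\pi(t)=\frac{\cos(tD)}{q(t)}-1 .$$
Here $(\mathbb E\pi(t)^2)^{1/2}\sim2^{-1/2}e^{\sigma^2t^2}$ as $t\to\infty$. For $|\xi|\ge\xi_0/2$ and large $T$, the term containing $\pi(T+|\xi|)$ dominates all the others. Hence
$$v_T:=\mathbb E\|\mathbb G\|^2_{L^2(\Pi)}\ge ce^{2\sigma^2T^2-2T},\qquad v_T/K_T^2\to\infty.$$
Finally, $\|\mathbb G\|^2_{L^2(\Pi)}$ is a sum of independent $\chi_1^2$ variables with weights $w_j\ge0$ adding to $v_T$. Therefore
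$$\mathbb P(\|\mathbb G\|^2\le x)\le e\,\mathbb Ee^{-\|\mathbb G\|^2/x}=e\prod_j(1+2w_j/x)^{-1/2}\le e\,(1+2v_T/x)^{-1/2}.$$
With $x=CK_T^2$ this tends to zero. The sup norm dominates a multiple of the $L^2$ norm, so both tests are covered. ∎

## Appendix C. Lemmas and proofs

**Lemma C.1.** *Under Assumption 2.2, for $F\in L^1\cap L^2$, each of $\iint F\hat\psi$, $\int F(u)\hat\psi(u,0)\,du$, $\int F\hat q$ and $\int F\hat z$ has variance at most $Cn^{-1}\|F\|_{L^2}^2$.*

**Proof.** Since $\int|\phi|\le C$, the error density is bounded by $C$. Hence $(W_1,W_2)$ and $W_1$ have bounded densities, and $D$ has a bounded conditional density given $(X,\epsilon_1)$. Plancherel's identity now bounds the second moment of each summand. For $\hat z$, also use $\mathbb EW_1^2\le C$. ∎

**Lemma C.2.** *Suppose that Assumption 2.2 holds.*

*(i) Let $\hat\phi$ be independent of the first half, with $|\hat\phi(u)|\ge c\langle u\rangle^{-\alpha}$ and $\mathbb E|\phi(u)/\hat\phi(u)-1|\le\varepsilon$ on $I_T$. Then $\hat\phi_X=\hat\psi(\cdot,0)/\hat\phi$ has $\mathcal B_T\le C(n^{-1/2}T^{\alpha-s}+T^{-s-\beta}\varepsilon)$.*

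*(ii) For $0\le\tau\le1$,*
$$R_\tau\le C,\qquad|R_\tau-1|\le C|e_\tau|,\qquad|R_\tau-1+e_\tau/2|\le Ce_\tau^2.\tag{C.1}$$
*For $\tau>0$ and $0\le v\le3T$, we have $|\mathbb Ee_\tau(v)|\le C\tau$ and $\operatorname{Var}e_\tau(v)\le C\lambda_T^2/\tau$.*

*(iii) For symmetric errors and $\beta\le\alpha$, the first line of (2.2) has $\mathcal B_T\le CT^{-s-\beta}\tau_T$.*

**Proof.** (i) Write $\hat\phi_X-\phi_X=(\hat\psi-\psi)(\cdot,0)/\hat\phi+\phi_X(\phi/\hat\phi-1)$. Apply Lemma C.1 to the first term, conditionally on $\hat\phi$, and use (A.1) for both terms.

(ii) We have $R_\tau=\max\{1+e_\tau,l\}^{-1/2}$ for a number $l\in[A^{-4}/2,1/2]$. This gives (C.1), by Taylor expansion when $|e_\tau|\le1/2$ and by boundedness otherwise. The bias bound follows from $|q'(v)|\le C\langle v\rangle^{-2\alpha-1}$. The variance bound is Lemma C.1 for an average over an interval of length $\tau\langle v\rangle$.

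(iii) Write $B=B_T$ and $\tau=\tau_T$, so that $\tau^2=T^{4\alpha}/(nB)$ and $\lambda_T\le\tau\le1$. By (2.1),
$$\hat\phi_X(u)-\phi_X(u)=\frac1B\int_0^B\frac{(\hat\psi-\psi)(u+t,-t)}{\hat\phi_\tau(u+t)\hat\phi_\tau(t)}\,dt+\frac{\phi_X(u)}B\int_0^B\{R_\tau(u+t)R_\tau(t)-1\}\,dt.$$
Integrate the first term against $G^{\rm ft}(-u)$ and condition on the second half. The map $(u,t)\mapsto(u+t,-t)$ preserves area, so Lemma C.1 bounds the second moment by
$$Cn^{-1}T^{2\alpha-2s}B^{2\alpha-1}=C(T^{-s-\beta}\tau)^2 .$$

For the second term, (C.1) gives
$$\big|R_\tau(v)R_\tau(t)-1+\tfrac12e_\tau(v)+\tfrac12e_\tau(t)\big|\le C\{e_\tau(v)^2+e_\tau(t)^2\}.$$
By (ii), the right side has mean at most $C(\tau^2+\lambda_T^2/\tau)\le C\tau$.

The linear terms have the form $B^{-1}\int_a^{a+B}e_\tau$ with $0\le a\le2T$, and their means are $O(\tau)$. For each $r\in[0,\tau]$, Lemma C.1 and an affine substitution give
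$$\operatorname{Var}\Big(\frac1B\int_a^{a+B}\frac{\hat q((1+r)v+r)}{q(v)}\,dv\Big)\le\frac{CT^{4\alpha}}{nB}=C\tau^2 .$$
Averaging over $r$ preserves this bound. Now use (A.1). ∎

**Lemma C.3.** *Suppose that Assumptions 2.1 and 2.2 hold, and that $\sum_T\mathcal B_T\le r$ whenever $\|G\|_{(s)}\le1$. Suppose also that $|\hat\phi|\ge c$ and $\mathbb E|\phi/\hat\phi-1|^2\le C/n$ on $\Pi$. Then each error probability of (2.4) is at most $C(r+n^{-1/2})/\delta$.*

**Proof.** The first term of (2.3) estimates $\mathbb E[Ye^{i\xi X}]$ with mean squared error at most $C/n$, uniformly on $\Pi$. By Parseval's identity, the error in the second term is $Z(\xi,\theta)=\mathcal L\big(g(\cdot;\theta)e^{i\xi\cdot}\big)$. Here $\mathcal L$ is a random bounded linear functional on $L^2$ with $\mathbb E|\mathcal L(G)|\le Cr\|G\|_{(s)}$.

The definition of the norm gives $\|Ge^{iw\cdot}\|_{(s)}\le\langle w\rangle^s\|G\|_{(s)}$. By Fourier inversion, multiplication by a fixed smooth compactly supported function is therefore bounded in this norm. So is multiplication by $x$, on functions supported in $[-2,2]$. It follows that $\mathbb E|\partial_JZ|\le Cr$ for every derivative $\partial_J$ of order at most one in each coordinate of $(\xi,\theta)$.

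Iterating the one-dimensional inequality $\sup|F|\le C\int(|F|+|F'|)$ gives
$$\sup_{\Pi\times\Theta}|Z|\le C\sum_J\int_{\Pi\times\Theta}|\partial_JZ|.$$
Thus $\mathbb E\sup_\theta\|\hat S-S\|_{L^2(\Pi)}\le C(r+n^{-1/2})$. The test can err only if this supremum is at least $\delta/2$, and Markov's inequality finishes the proof. ∎

**Lemma C.4.** *Fix a smooth compactly supported $\zeta$ and $r>0$. Let $F(x)=\zeta(x)\{c_0+\sum_{\nu\in\Lambda}\operatorname{Re}(c_\nu e^{-i\nu x})\}$, with $|c_0|\le1$ and $|c_\nu|\le\nu^{-r}$. For $|y|\le k$,*
$$|F^{\rm ft}(u+iy)|\le C\langle u\rangle^{-r},\qquad\int_{|u|\ge R}|F^{\rm ft}(u+iy)|^2du\le C\langle R\rangle^{-2r}.$$

**Proof.** $F^{\rm ft}$ is a combination of translates of $\zeta^{\rm ft}$, which decreases rapidly, uniformly in the strip. The translates with $\nu\ge R/2$ have total coefficient at most $C\langle R\rangle^{-r}$. The others have summable coefficients and are centered at distance at least $R/2$ from $\{|u|\ge R\}$. Apply the triangle inequality in the sup norm and in the $L^2$ norm of that set. ∎

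**Lemma C.5.** *(i) For $|y|\le2k$, we have $|h(t+iy)-h_0(t)|\le C/B$. The difference is negligible if $h_0$ is constant on $[t-B,t+B]$. In particular, $\operatorname{Re}h$ is bounded in this strip.*

*(ii) For large $A$ and $T$ and small $\eta$, the laws $P$ and $Q$ are well defined. They belong to $\mathcal P_{\rm sym}$ in Case I. In Case II they belong to $\mathcal P$ and both have $|\phi|=\phi_*$.*

**Proof.** (i) Since $\int\varphi(z-v)\,dv=1$ and $|\varphi(x+iy)|=e^{y^2/2}\varphi(x)$,
$$|h_1(t+iy)-h_0(t)|\le C\int|h_0(v)-h_0(t)|\,\varphi(t-v)\,dv.$$
The function $h_0$ is $C/B$-Lipschitz, and $B$ grows like a power of $T$. Both claims therefore hold for $h_1$. As $h_0=0$ on $[-T/3,T/3]$, $h_1$ is negligible on the unit disc. By Cauchy's estimate, $h-h_1$ is negligible in the whole strip.

(ii) We can write $h_0(t)=ix_0t+\mathfrak m_0^{\rm ft}(t)$, where $\mathfrak m_0$ is a real signed measure of total variation at most $C$. In Case I, $x_0=0$ and $\mathfrak m_0$ has density $-2B\check\Psi(Bx)\cos(Tx)$, where $\check\Psi^{\rm ft}=\Psi$. In Case II, $x_0=1/T$ and $\mathfrak m_0$ comes from the absolutely convergent sine series of $\Omega(x)-x$.

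Convolution with $\varphi$ preserves the linear term and multiplies $\mathfrak m_0$ by $e^{-x^2/2}$. The correction $h-h_1$ is the transform of a real combination of $\varphi(x)$ and $x\varphi(x)$. So $h(z)=ix_0z+\mathfrak m^{\rm ft}(z)$, with $\mathfrak m$ real and $\int e^{2|x|}\,d|\mathfrak m|\le C$.

This weighted norm is submultiplicative under convolution. Expanding the exponential gives $M(z)=e^{i\eta x_0z}\{1+\mathfrak n^{\rm ft}(z)\}$, with $\mathfrak n$ real and $\int e^{2|x|}\,d|\mathfrak n|\le C\eta$. By (A.2), $|f_**\mathfrak n|\le f_*/2$ for small $\eta$. Thus $\phi_*M$ is the transform of a positive function bounded by $Cf_*$. It has mass one and mean zero because $h(0)=h'(0)=0$.

On the real line $|h'|\le C$ and $|\operatorname{Re}h|\le C$. This gives Assumption 2.2(ii) and the first bound in (iii). In Case II, $h$ is purely imaginary on the real line, so $|M|=1$ and the second bound follows. In Case I, $h$ is real and even, and $\eta\le T^{\gamma-1}$ gives $\eta|h_0'|\le CT^{-1}1_{\mathcal W}\le C\langle t\rangle^{-1}$. Gaussian convolution and the correction preserve the last bound, which gives the second bound in (iii).

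Lemma C.4 bounds $\|f\|_{(\beta)}$ and $\|\tilde f\|_{(\beta)}$. For small $\delta$, both regression functions take values in $[1/8,7/8]$. None of these constants depends on $A$. ∎

The next lemma measures how far $h$ is from being additive. Let $\mathcal E(v,t)$ be the supremum of $|h(z)+h(z')-h(z+z')|$ over $z,z'$ with real parts $v,t$ and imaginary parts in $[-k,k]$. Define
$$J(a)=\iint\rho(v)\rho(t)\rho(a-v-t)\,\mathcal E(v,t)^2\,dv\,dt.$$
Since $h(-\bar z)=\overline{h(z)}$, we have $J(-a)=J(a)$.

**Lemma C.6.** *In Case I, $J(a)\le CBT^{-4\alpha}$ for $a\in\{0\}\cup(\Lambda\setminus\{T\})$, and $J(T)\le CT^{-2\alpha}B^{1-2\alpha}$. In Case II, $J(0)+J(T)\le CT^{-4\alpha-1}$.*

**Proof.** In Case I, Lemma C.5(i) gives $\mathcal E(v,t)\le C\{1_{\mathcal W}(v)+1_{\mathcal W}(t)+1_{\mathcal W}(v+t)\}$, up to a negligible term. Using $\rho*\rho\le C\rho$, we get $J(a)\le C\int_{\mathcal W}\rho(u)\rho(u-a)\,du$, up to a negligible term. This proves the first bound.

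For the remaining bounds, $a\in\{0,T\}$. Put $r=a-v-t$, and label $v,t,r$ as $x_1,x_2,x_3$ with $|x_1|\le|x_2|\le|x_3|$. Any two of them can serve as coordinates, with Jacobian one.

If $|x_2|\le B$, then $\mathcal E$ is negligible. Indeed, either $v,t,v+t$ are all within $2B$ of $0$, or one of $v,t$ is within $B$ of $0$ while the other and $v+t$ are within $2B$ of $a$. In both situations the values of $h_0$ cancel, and Lemma C.5(i) applies. So we may restrict to $|x_2|>B$.

In Case I with $a=T$, we have $|x_3|\ge T/3$ and $\mathcal E\le C$. The integral is at most
$$CT^{-2\alpha}\int\rho\int_{|x_2|>B}\rho\ \le\ CT^{-2\alpha}B^{1-2\alpha}.$$

In Case II, $h_0(a-r)=h_0(a)-h_0(r)$ for every $r$. Therefore
$$h_0(v)+h_0(t)-h_0(v+t)=h_0(x_1)+h_0(x_2)+h_0(x_3)-h_0(a).$$
The right side vanishes when $(x_1,x_2,x_3)$ is replaced by $(0,x_1+x_2,x_3)$. The Lipschitz bound and Lemma C.5(i) give $\mathcal E\le C\langle x_1\rangle/T$. Since $|x_3|\ge|x_2|>T/40$, the integral is at most
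$$CT^{-2}\,T^{-2\alpha}\,T^{1-2\alpha}\int\langle x_1\rangle^{2-2\alpha}dx_1 .$$
The last integral is finite because $\alpha>3/2$. ∎

**Lemma C.7.** *The Hellinger distance between the laws of $(Y,W_1,\dots,W_k)$ under $P$ and $Q$ satisfies*
$$d_H^2\le C\eta^2\times\begin{cases}BT^{-4\alpha}+T^{-2\alpha-2\beta}B^{1-2\alpha}&\text{in Case I},\\ T^{-4\alpha-1}+T^{-2\alpha-2s}&\text{in Case II}.\end{cases}$$

**Proof.** *Step 1: passage to Fourier transforms.* The masses of $f$ and $\tilde f$ lie in $[1/2,3/2]$. Normalizing them increases the Hellinger distance by at most a constant factor, so we leave them unnormalized.

For $\ell\in\{1,g_0\}$, let $\iota=0$ if $\ell=1$ and $\iota=1$ if $\ell=g_0$. Put $p=\ell f+\iota\delta\chi$ and $\tilde p=\ell\tilde f$. These are the densities of $X$ when $\ell=1$, and its subdensities on $\{Y=1\}$ when $\ell=g_0$. Let $F_\ell(w)$ be the corresponding difference, $Q$ minus $P$, for $(W_1,\dots,W_k)$. The difference on $\{Y=0\}$ is $F_1-F_{g_0}$.

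By (A.2), both observed subdensities under $P$ are at least $c\exp(-\frac32\sum_l|w_l|)$. Bound $d_H^2$ by the chi-square distance and apply Plancherel's identity:
$$d_H^2\le C\sum_\ell\int F_\ell(w)^2e^{\frac32\sum_l|w_l|}\,dw\le C\sum_\ell\sum_{y\in\{\pm3/4\}^k}\int_{\mathbb R^k}|F_\ell^{\rm ft}(t+iy)|^2\,dt.$$
With $z_l=t_l+iy_l$, $Z=\sum_lz_l$, and $V=M\tilde p^{\rm ft}-p^{\rm ft}$,
$$F_\ell^{\rm ft}(z)=\prod_l\phi_*(z_l)\Big[\tilde p^{\rm ft}(Z)\Big\{\prod_lM(z_l)-M(Z)\Big\}+V(Z)\Big].\tag{C.2}$$
On these lines, $|\phi_*(z_l)|^2\le C\rho(t_l)$.

*Step 2: the first term of (C.2).* Since $\operatorname{Re}h$ is bounded, telescoping $\sum_lh(z_l)-h(Z)$ gives
$$\Big|\prod_lM(z_l)-M(Z)\Big|\le C\eta\sum_{j=2}^k\mathcal E(t_1+\dots+t_{j-1},t_j).$$
Apply Lemma C.4 to $\ell f_0$ and $\ell\chi$, and use $s>\alpha$. With $u=\operatorname{Re}Z$,
$$|\tilde p^{\rm ft}(Z)|\le C\rho(u)^{1/2}+C\sum_{\nu\in\mathcal N}\sum_\pm a_\nu\,\rho(u\pm\nu)^{1/2}.$$
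For each $j$, integrate out everything except $t_1+\dots+t_{j-1}$ and $t_j$, using $\rho*\rho\le C\rho$. By Minkowski's inequality, the first term has $L^2$ norm at most
$$C\eta\Big\{J(0)^{1/2}+\sum_{\nu\in\mathcal N}a_\nu J(\nu)^{1/2}\Big\}.$$
By Lemma C.6, its square obeys the stated bound.

The squared norm of the second term is at most $C\sup_{|y|\le k}\int|V(u+iy)|^2\rho(u)\,du$. Let $f_\circ$ be $f$ without the term $\nu=T$, and let $\Gamma=(\ell\chi)^{\rm ft}$. For $z=u+iy$,
$$V(z)=(M-1)(\ell f_\circ)^{\rm ft}(z)+\frac{a_T}2\Big\{\omega\Big(\frac M\mu-1\Big)\Gamma(z-T)+\bar\omega\Big(\frac M{\bar\mu}-1\Big)\Gamma(z+T)\Big\}-\iota\delta\chi^{\rm ft}(z),\tag{C.3}$$
where $M=M(z)$.

*Step 3: low frequencies.* For $|u|\le T/4$, $(M-1)/\eta$ is negligible. Moreover, $\Gamma(z\pm T)$ equals $\frac18\iota T^{-s}\chi^{\rm ft}(z)$ up to a negligible term. This is because every other frequency of $\ell$ shifts the argument of $\chi^{\rm ft}$ to distance at least $T/4$ from zero. Up to $\eta$ times a negligible term, therefore,
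$$V(z)=\iota\big\{\tfrac18a_TT^{-s}\operatorname{Re}(\omega/\mu-\omega)-\delta\big\}\chi^{\rm ft}(z),$$
which is zero by (A.3).

*Step 4: high frequencies.* For $|u|>T/4$, the last term of (C.3) is $\eta$ times a negligible term. Each of $|M-1|$, $|M/\mu-1|$ and $|M/\bar\mu-1|$ is at most $C\eta\langle u/T\rangle$. So its square, multiplied by $\rho(u)$, is at most $C\eta^2T^{-2\alpha}$.

The factor $(M/\mu-1)/\eta$ is negligible for $|u-T|\le B$, and $(M/\bar\mu-1)/\eta$ is negligible for $|u+T|\le B$. By Lemma C.4, the middle term of (C.3) contributes at most $C\eta^2a_T^2T^{-2\alpha}B^{-2s}$. This is within the stated bound in both cases.

It remains to treat the first term of (C.3). In Case II, $f_\circ=f_0$, and Lemma C.4 bounds the contribution by $C\eta^2T^{-2\alpha-2s}$. In Case I, $(M-1)/\eta$ is negligible off $\mathcal W$. On $\mathcal W$, Lemma C.4 and the separation of $\mathcal W$ from the other frequencies give $|(\ell f_\circ)^{\rm ft}|\le CT^{-s}$. The contribution is then at most $C\eta^2BT^{-2\alpha-2s}\le C\eta^2BT^{-4\alpha}$. ∎
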